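# The Worst-Case Exponential Cost of Amortizing Homeomorphic Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeomorphic projection (Liang, Chen and Low, 2024) repairs an infeasible neural-network prediction through a homeomorphism between the constraint set and a ball. An exact map of distortion $D$ magnifies the prediction error by at most $1+D$. In practice, one network must supply the maps for all inputs, so they depend continuously on the input. We determine the worst-case cost of this continuity. Consider constraint sets in $\mathbb R^n$ that vary continuously with $d<n$ parameters, each having distortion at most $D$, where $D$ exceeds an absolute constant. Among schemes that choose from $N\le d$ continuous candidate solutions, the best worst-case error magnification is $(\Theta(D))^{\lfloor d/N\rfloor}$, with absolute implied constants. For a single continuous predictor, every parameter thus costs another factor of order $D$. In the same regime, the best worst-case interior margin is $(\Theta(D))^{-\lfloor d/N\rfloor}$, and exact conditional homeomorphisms can require distortion exponential in $d$. For normalized Lipschitz families with $d\ge2$, learning an everywhere-feasible continuous predictor takes $D^{\Theta(d^2)}$ samples. The lower bounds come from one explicit construction and hold for every architecture.

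**Keywords:** constrained optimization, feasibility, distortion, continuous selection, lower bounds

## 1. Introduction

A neural network (NN) can predict solutions of a parametric optimization problem quickly, but its predictions may violate the constraints. Liang, Chen and Low (2024), hereafter LCL, address this with *homeomorphic projection* (HP). An invertible NN (INN) maps the unit ball approximately onto the constraint set $\mathcal K_\theta$, and bisection in the ball recovers a feasible point. The resulting optimality loss is controlled by the distortion of the INN.

The minimum distortion problem is posed separately for each input $\theta$, but it is solved by one conditional INN shared by all inputs. One might hope that a large enough network would do about as well as the separate maps. We show that it can do exponentially worse, and that every other continuous scheme meets the same obstruction.

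Our contributions are as follows. All lower bounds assume $n>d$ and $D\ge C_0$, where $C_0$ is an absolute constant.

▷ In Sec. 4, we construct constraint sets that each have distortion at most $D$, yet force every continuous feasible predictor across $d$ length scales, with a ratio of order $D$ between consecutive scales.

▷ In Sec. 5.1, we show that the optimal worst-case error magnification with $N\le d$ continuous candidates lies between $(D/C_0)^k$ and $1+(2D+1)^k$, where $k=\lfloor d/N\rfloor$.

▷ In Sec. 5.2, we obtain the same exponent for the interior margin. On our example, the optimality guarantee of LCL is bounded below by a constant for every valid conditional INN, unless the prediction error is exponentially small.

▷ In Sec. 5.3, we show that universal validity on normalized Lipschitz families with $d\ge 2$ needs $(D/C_0)^{\lfloor d^2/4\rfloor}$ samples, and that $(Cd^2D^d)^d$ suffice.

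**Table 1:** Worst-case ratio of optimality loss to prediction error, for $n>d$ and $D\ge C_0$. The upper bounds in the last two rows allow an arbitrarily small additive slack.

| Scheme | Lower bound | Upper bound |
|---|---|---|
| Exact HP, with a separate map for each input (LCL) | – | $1+D$ |
| Best continuous predictor | $(D/C_0)^d$ | $1+(2D+1)^d$ |
| Best choice from $N\le d$ continuous candidates | $(D/C_0)^{\lfloor d/N\rfloor}$ | $1+(2D+1)^{\lfloor d/N\rfloor}$ |

## 2. Related Work

**Homeomorphic projection.** Theorem 10 of LCL bounds the optimality loss by
$$\epsilon_{\rm pre}+\operatorname{Dis}(\Phi_\theta^{-1},\mathcal Y_\theta)\,(2\epsilon_{\rm inn}+\epsilon_{\rm pre}+\epsilon_{\rm bis}).\tag{1}$$
The three errors come from prediction, boundary approximation and bisection. The distortion is measured on $\mathcal Y_\theta$, the closed $\max\{\epsilon_{\rm pre},\epsilon_{\rm inn}\}$-neighborhood of $\mathcal K_\theta$. The INN must be *valid*, meaning $\Phi_\theta(0)\in\mathcal K_\theta$. Their Theorem 12 derives validity at all inputs from an interior margin on a dense sample. Their Appendix B suggests using several maps for more complicated sets.

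**Other feasibility schemes.** Alternatives include gauge maps (Tabas and Zhang, 2022), bisection toward a predicted interior point (Liang and Chen, 2025), soft-radial projection (Schneider and Kuhn, 2026), and autoencoder projection (Chzhen and Donti, 2026). Our lower bounds apply to any scheme that produces feasible points continuously in the input.

**Continuous selections.** Michael (1956) proved a selection theorem for suitably connected sets over finite-dimensional domains. Our upper bounds track constants through the classical skeleton-by-skeleton argument behind such theorems. Michael (1959) removed the dimension restriction for paraconvex sets. The closest negative result known to us is that of Pixley (1974): the finite-dimensional theorem can fail over an infinite-dimensional domain, even under stronger conditions on the sets. That result is qualitative. We know of no earlier lower bound exponential in $d$ for sets uniformly bi-Lipschitz to a ball.

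**Borrowed techniques.** Counting continuous branches follows Schwarz (1966) and Smale (1987), and the grouping of vertices in Appendix C is standard in that theory. Our construction starts from the familiar telescope $S^0\subset S^1\subset\cdots$, in which each sphere contracts inside the next. Its straightening is modeled on the cancellation of critical points (Milnor, 1965) and uses the flow method of Moser (1965). The main new step is to perform all cancellations with total distortion $O(D)$, independently of their number.

## 3. Settings and Open Issue

We study
$$\min_{x\in\mathbb R^n} f(x,\theta)\quad\text{s.t.}\quad x\in\mathcal K_\theta,\qquad\theta\in\Theta=[-1,1]^d,$$
with $f$ continuous. Let $\mathcal B$ be the closed Euclidean unit ball. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The distortion $\operatorname{Dis}(\psi,\mathcal Z)$ is the supremum of $\|\psi(z)-\psi(z')\|/\|z-z'\|$ over distinct $z,z'\in\mathcal Z$, divided by the infimum. With $d_H$ denoting Hausdorff distance, put
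$$\rho(\mathcal K,\mathcal K')=\max\{d_H(\mathcal K,\mathcal K'),d_H(\partial\mathcal K,\partial\mathcal K')\},\qquad \Delta(x,\mathcal K)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal K).$$
We call $\Delta(x,\mathcal K)$ the *depth* of $x$.

**Definition 1 ($D$-family).** The sets $\mathcal K_\theta$ form a *$D$-family* if:

- each $\mathcal K_\theta$ equals $\psi_\theta(\mathcal B)$ for a homeomorphism $\psi_\theta$ of $\mathbb R^n$ with $\operatorname{Dis}(\psi_\theta,\mathbb R^n)\le D$;
- the map $\theta\mapsto\mathcal K_\theta$ is continuous for $\rho$.

The family is *$\Lambda$-Lipschitz* if $\rho(\mathcal K_\theta,\mathcal K_{\theta'})\le\Lambda\|\theta-\theta'\|_\infty$.

Such a family satisfies Assumption 1 of LCL, and its minimum distortion is at most $D$ at every input. The maps $\psi_\theta$ need not be continuous in $\theta$.

Let $\mathcal X_\theta^*$ be the set of minimizers. The *error* of a continuous predictor $F$ is $\epsilon_{\rm pre}=\sup_\theta\operatorname{dist}(F(\theta),\mathcal X^*_\theta)$.

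**Definition 2 ($N$-branch predictor).** A *feasible $N$-branch predictor* consists of continuous maps $F_1,\dots,F_N:\Theta\to\mathbb R^n$ such that, for each $\theta$, some $F_b(\theta)$ lies in $\mathcal K_\theta$. Its *loss* and *margin* are, respectively,
$$\sup_\theta\ \min_{b:\,F_b(\theta)\in\mathcal K_\theta}\operatorname{dist}(F_b(\theta),\mathcal X^*_\theta)\qquad\text{and}\qquad\inf_\theta\ \max_b\ \Delta(F_b(\theta),\mathcal K_\theta).$$

Exact HP through a conditional INN returns $\Phi_\theta(\operatorname{Proj}_{\mathcal B}\Phi_\theta^{-1}(F(\theta)))$, which has one branch. Bisection with $s$ tests through a valid INN has at most $2^s+1$ branches, counting the original prediction.

**Open issue.** Separate maps give loss at most $(1+D)\epsilon_{\rm pre}$. How much of this guarantee can one continuous predictor, or a few, retain?

## 4. A Hard Family of Constraint Sets

### 4.1 Construction

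Fix integers $k,N\ge1$ with $kN\le d<n$, a number $L\ge0$, and a sign $\sigma\in\{+1,-1\}$.

**Directions.** Split $\mathbb R^n$ orthogonally into blocks $X_0\oplus\dots\oplus X_k$, with $\dim X_j=N$ for $j<k$. For $j<k$, take an orthonormal basis $v_{j,1},\dots,v_{j,N}$ of $X_j$ and add $v_{j,0}=-v_{j,1}$. Call this set of $N+1$ directions $V_j$. Let $V_k$ consist of one unit vector $v_k\in X_k$.

For $v\in V_j$ and a point $x$ with component $z$ in $X_j$, define
$$q_v(x)=2\|z\|^2\beta\big(\langle z,v\rangle/\|z\|\big),\qquad\beta(\xi)=\max\{4\xi-3,0\}^3,$$
with $q_v(x)=0$ if $z=0$. Distinct $v,v'\in V_j$ satisfy $\|v+v'\|\le\sqrt2<3/2$. So the closed cones in $X_j$ supporting $q_v$ and $q_{v'}$ meet only at the origin. In particular, **at any point, at most one $q_v$ per block is positive**.

**Schedules.** Fix a smooth function $w$ with $w=0$ on $(-\infty,0]$, $w=1$ on $[1,\infty)$, and $w'>0$ on $(0,1)$. A *schedule* $S$ consists of an end time $T\ge20$ and a time $\tau_v\in[0,T-2]$ for each direction $v$. Put
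$$a_v(t)=w(t-\tau_v)\,w(T-t),\qquad Q_S(x,t)=-\|x\|^2+\sum_v a_v(t)q_v(x).$$
For a homeomorphism $R:\mathbb R\to(0,\infty)$, define
$$\mathcal K(S,R)=\{R(t)u:\ \|u\|=1,\ Q_S(u,t)\ge0\}.$$
This set is compact, because $Q_S(u,t)=-1$ unless $0<t<T$.

**Radial profiles.** Let $R_0(t)=e^{\sigma t}$. For $\ell\in\{2,8\}$, consider the intervals $[10j+\ell,10j+\ell+1]$ for $0\le j<k$. Outside their interiors, set $R_\ell(t)=e^{\sigma(t+iL)}$, where $i$ counts those intervals contained in $(-\infty,t]$. On each interval, interpolate affinely.

**Dependence on the input.** Label the first $kN$ coordinates of $\theta$ as $\theta_{j,i}$, for $0\le j<k$ and $1\le i\le N$. Set $\theta_{j,0}=0$. For $0\le i\le N$, define
$$h_{j,i}(\theta)=\min\Big\{1,\ \theta_{j,i}-\min_{0\le l\le N}\theta_{j,l}\Big\},\qquad\tau_{v_{j,i}}=10j+10(k-j)h_{j,i}(\theta).$$
Together with $\tau_{v_k}=10k$ and $T=10k+10$, this gives a schedule $S_\theta$. Our family is
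$$\mathcal K^\sigma_\theta=\mathcal K(S_\theta,R_8).\tag{2}$$
It is described by the single continuous inequality $-Q_{S_\theta}(x/\|x\|,R_8^{-1}(\|x\|))\le0$, whose left side is set to $1$ at $x=0$.

### 4.2 Two Properties

**Proposition 3 (Each instance is well conditioned).** *There are absolute constants $C_0,C_1\ge1$ and $r_0>0$ such that (2) is a $C_0e^L$-family and is $(C_1k\max_{[0,T]}R_8)$-Lipschitz. Each of its sets contains a point of norm $e^\sigma$ and a ball of radius $r_0$.*

**Proposition 4 (Every predictor is forced to the last scale).** *For any continuous $F_1,\dots,F_N:\Theta\to\mathbb R^n$, there is an input $\theta^*$ with the following property. If $x\in\mathcal K^\sigma_{\theta^*}$ and $x-F_b(\theta^*)\in X_k$ for some $b$, then*
$$\sigma\log\|x\|>k(10+L).$$

The proofs are in Appendices A and B. We add two **remarks**.

First, take $N=1$ and $\theta=0$. For $j<k$ and $10j+1\le t\le10j+10$, the cross-section of the set at time $t$ is a thickened $j$-sphere. Each such sphere contracts at the next scale. This suggests that the distortion depends only on the ratio of consecutive scales.

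Second, every block $j$ has a direction that switches on at time $10j$, but the input can postpone all its other directions to time $10k$. The $N$ candidates use at most $N$ of the $N+1$ directions in a block. A fixed-point argument finds an input that postpones every direction they use.

## 5. Performance Analysis

In Secs. 5.1 and 5.2, $k=\lfloor d/N\rfloor$.

### 5.1 Optimality Loss

**Theorem 5.**

*(a) For every $D$-family, continuous objective, continuous predictor with error $\epsilon_{\rm pre}$, and $\eta>0$, there is a feasible $N$-branch predictor with loss at most*
$$\big(1+(2D+1)^k\big)\epsilon_{\rm pre}+\eta.$$

*(b) Let $N\le d<n$ and $D\ge C_0$, and take $f(x,\theta)=\|x\|^2$. There is a Lipschitz $D$-family for which the constant predictor $F=0$ has error $\epsilon_{\rm pre}>0$, while every feasible $N$-branch predictor has loss at least*
$$\max\Big\{(D/C_0)^k\epsilon_{\rm pre},\ \ c\max_\theta\operatorname{diam}\mathcal K_\theta\Big\}.$$

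The proof is in Appendix D. Part (b) says that a constant can predict the solution to exponentially small relative error, while every continuous feasible predictor errs by a fixed fraction of the diameter. Width, depth and training cannot remove this loss.

Additional candidates do reduce it. Two candidates halve the exponent, and $\lfloor d/2\rfloor+1$ candidates restore a magnification of $O(D)$.

Some lower bound on $D$ is necessary in (b), as Michael's paraconvexity argument shows.

**Proposition 6.** *If $D<\sqrt2$, then in the setting of Theorem 5(a) one branch achieves loss at most $\big(1+(1-\sqrt{D^2-1})^{-1}\big)\epsilon_{\rm pre}+\eta$, for every $d$.*

### 5.2 Interior Margin and Distortion of a Conditional INN

**Theorem 7.**

*(a) If every set of a $D$-family contains a ball of radius $r$, then for each $\eta>0$ some feasible $N$-branch predictor has margin at least $rD^{-k}-\eta$.*

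*(b) Let $N\le d<n$ and $D\ge C_0$. There is a $C_1d$-Lipschitz $D$-family of subsets of $\mathcal B$, each containing a ball of radius $r_0$, on which every feasible $N$-branch predictor has margin at most $\delta=(C_0/D)^k$.*

**Corollary 8.** *Take the family of Theorem 7(b), and cover $\Theta$ by closed sets $\Theta_1,\dots,\Theta_N$. For $\theta\in\Theta_b$, let $\Phi^b_\theta$ be a valid homeomorphism of $\mathbb R^n$ with $d_H(\Phi^b_\theta(\partial\mathcal B),\partial\mathcal K_\theta)\le\epsilon_{\rm inn}$. Suppose $\Phi^b_\theta(0)$ is continuous on $\Theta_b$. Then for some $b$ and $\theta\in\Theta_b$,*
$$\operatorname{Dis}\big((\Phi^b_\theta)^{-1},\mathcal Y_\theta\big)\ge\frac{r_0-\epsilon_{\rm inn}}{\delta+\epsilon_{\rm inn}}.\tag{3}$$
*For this map, the bound (1) is at least $r_0$ whenever $\epsilon_{\rm pre}\ge\delta$.*

Both proofs are in Appendix D. An exact conditional INN on this family therefore needs distortion at least $r_0(D/C_0)^d$ at some input, although $D$ suffices for each input separately. Accepting a larger boundary error may lower the distortion, but it does not rescue the guarantee (1).

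### 5.3 Sample Complexity of Universal Validity

Consider the class of $C_1d$-Lipschitz $D$-families whose sets lie in $2\mathcal B$ and contain a ball of radius $r_0$. A learner queries inputs $\theta$, possibly adaptively and at random, and sees the entire set $\mathcal K_\theta$ at each query. It then outputs a continuous map $F$, for example the center $\Phi_\theta(0)$ of a conditional INN.

The learner succeeds if $F(\theta)\in\mathcal K_\theta$ for all $\theta$. Let $M^*$ be the least query budget that permits success with probability at least $2/3$ on every family in the class.

**Theorem 9.** *For $2\le d<n$ and $D\ge C_0$,*
$$(D/C_0)^{\lfloor d^2/4\rfloor}\le M^*\le(Cd^2D^d)^d.$$

The proof is in Appendix E. For convex sets in the same class, $(Cd)^d$ samples suffice: interpolate the centers of inscribed balls linearly on a grid of spacing $c/d$. For general ball-homeomorphic sets, the exponent is quadratic in $d$, and no sharpening of the covering condition in LCL can avoid this.

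### 5.4 Limitations

These are worst-case results. We do not claim that AC-OPF or other benchmark problems behave this way, and we have not optimized $C_0$. The upper bounds assert existence and do not control network size or running time. For bisection with $s$ tests, Theorem 5(b) bounds the actual loss only when $2^s+1\le d$. Corollary 8 applies for every $s$, but concerns the guarantee (1).

In Theorem 5(b), the minimizer is not unique at some inputs. This is unavoidable, since an everywhere unique minimizer would itself be a continuous feasible predictor. All minimizers nevertheless lie within $\epsilon_{\rm pre}$ of the origin.

## 6. Conclusions and Future Directions

When $N\le d<n$ and $D\ge C_0$, sharing $N$ continuous candidates across all inputs turns the distortion factor $D$ into $(\Theta(D))^{\lfloor d/N\rfloor}$ in the worst case. We leave open the smallest $D$ at which exponential growth begins, the growth when $d\ge n$, an upper bound matching Corollary 8, and the leading constant in the exponent of Theorem 9.

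## Appendix A. Proof for Proposition 3

No constant in this appendix depends on $n,N,k,L$ or the schedule.

For a function $H(u,t)$ and $\|u\|=1$, let $\nabla^\circ H$ be the part of $\nabla_uH$ tangent to the sphere. Put
$$\nu(H)=|H|+\|\nabla^\circ H\|+|\partial_tH|,\qquad[H]=\{R_0(t)u:\ \|u\|=1,\ H(u,t)\ge0\}.$$

### A.1 Deforming a Constraint

**Lemma 10.** *Let $H_s(u,t)$ be $C^1$ for $s\in[0,1]$, $1/2<\|u\|<2$ and $t\in\mathbb R$. Suppose that $H$ and its first derivatives are bounded by $A$ and locally $A$-Lipschitz in $(u,t)$. Suppose also that $\nu(H_s)\ge1/A$ whenever $\|u\|=1$.*

*Then a homeomorphism $\Psi$ of $\mathbb R^n$ maps $[H_0]$ onto $[H_1]$, and both $\Psi$ and $\Psi^{-1}$ are $C(A)$-Lipschitz. It changes the coordinates $(u,t)$ of a point by at most $C(A)\sup|\partial_sH|$. It is the time-one map of a flow that is stationary wherever $\partial_sH$ vanishes for all $s$.*

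**Proof.** For $x=R_0(t)u$, put $\phi_s(x)=H_s(u,t)$ and
$$g_s(x)=\|x\|\nabla\phi_s(x)=\nabla^\circ H_s+\sigma(\partial_tH_s)u.$$
Define the vector field
$$Y_s(x)=-\|x\|\frac{(\partial_s\phi_s)\,g_s}{\phi_s^2+\|g_s\|^2},\qquad Y_s(0)=0.$$
The denominator is at least $1/(3A^2)$. The functions $\phi_s$, $\partial_s\phi_s$ and $g_s$ are bounded by $C(A)$ and have local Lipschitz constants at most $C(A)/\|x\|$. Hence $Y_s$ is $C(A)$-Lipschitz on $\mathbb R^n$, and Grönwall's inequality bounds the Lipschitz constants of its flow and inverse flow.

Along a nonzero trajectory,
$$\frac{d}{ds}\phi_s=\frac{(\partial_s\phi_s)\,\phi_s^2}{\phi_s^2+\|g_s\|^2}.$$
The absolute value of the right side is at most $C(A)|\phi_s|$, so the flow preserves the sign of $\phi_s$. The displacement bound follows from $\|Y_s(x)\|\le C(A)\|x\|\sup|\partial_sH|$. ∎

**Lemma 11.** *Every schedule satisfies $\nu(Q_S)\ge c$. If two schedules have the same end time and their times $\tau_v$ differ by at most $8$, then Lemma 10 applies, with an absolute $A$, to the functions $Q_S$ obtained by interpolating the times linearly.*

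**Proof.** Write $Q_S(x,t)=\sum_jP_j(z_j,t)$, where $z_j$ is the component of $x$ in $X_j$ and
$$P_j(z,t)=-\|z\|^2+\sum_{v\in V_j}a_v(t)q_v(z).$$
Each $q_v$ is homogeneous of degree two and has a $C$-Lipschitz gradient. The supporting cones within a block meet only at $0$. Thus:

- $\nabla_zP_j$ is $C$-Lipschitz in $z$;
- $P_j$ and its first two derivatives in $t$ and in the interpolation parameter are at most $C\|z\|^2$ in absolute value;
- the $z$-gradients of these functions have norm at most $C\|z\|$.

The blocks are orthogonal, so summing gives the regularity bounds of Lemma 10 with an absolute constant.

For the lower bound, fix a block and $z\ne0$. Choose $v\in V_j$ so that every other $q_{v'}$ in the block vanishes near $z$, and let $\xi=\langle z,v\rangle/\|z\|$. Since $\tau_v\le T-2$, we have $(a_v,|a_v'|)=(w(y),w'(y))$ for some $y\in[0,1]$. Direct differentiation gives
$$\frac{\|\nabla_zP_j\|^2+|\partial_tP_j|}{\|z\|^2}=4\big(2w(y)\beta(\xi)-1\big)^2+4w(y)^2\beta'(\xi)^2(1-\xi^2)+2w'(y)\beta(\xi).$$
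If the first term vanishes, then $w(y)\beta(\xi)=1/2$. If the second also vanishes, then $\xi=1$ and $w(y)=1/2$, so the third is positive. By compactness of $[0,1]\times[-1,1]$, the right side is at least an absolute $c>0$.

All $a_v'$ are nonnegative for $t\le T-1$ and nonpositive for $t\ge T-1$. The time derivatives of the blocks therefore cannot cancel. Summing gives $\|\nabla_uQ_S\|^2+|\partial_tQ_S|\ge c$ on the unit sphere. By homogeneity, $\nabla_uQ_S=\nabla^\circ Q_S+2Q_Su$, and the claim follows. ∎

### A.2 Straightening a Schedule

**Lemma 12.** *Let $S$ be a schedule, and let $0=t_0<\dots<t_k\le T-10$ have gaps of at least $10$. Suppose each $V_j$ contains a direction $v_j$ with $\tau_{v_j}=t_j$. Suppose also that, for $j<k$, all other directions in $V_j$ have $\tau_v\ge t_{j+1}+2$. Then $\mathcal K(S,R_0)$ is the image of $\mathcal B$ under a homeomorphism of $\mathbb R^n$ with distortion at most $C$.*

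**Proof.** Define a curve $\gamma(t)$ of unit vectors that starts at $v_0$ and is constant outside the intervals $[t_j+1,t_j+2]$, $1\le j\le k$. On the $j$th interval, let
$$\gamma(t)=(\cos\alpha)v_{j-1}+(\sin\alpha)v_j,\qquad\alpha=\tfrac\pi2w(t-t_j-1).$$
Fix a smooth nondecreasing $\chi$ that is the identity on $(0,3]$ and constant on $[4,\infty)$. Put
$$m(t)=\chi(e^{-t}+e^{t-T}),\qquad G(u,t)=\langle\gamma(t),u\rangle-m(t).$$
The first two derivatives of $\gamma$ and $m$ are bounded by $C$.

*The set $[G]$ has bounded distortion.* Solve $O'=(\gamma'\gamma^{\mathsf T}-\gamma\gamma'^{\mathsf T})O$ with $O(0)=I$. Then $O(t)$ is orthogonal, $O(t)v_0=\gamma(t)$, and $\|O'\|\le C$. So the map $R_0(t)u\mapsto R_0(t)O(t)u$ and its inverse are $C$-Lipschitz. This map sends $[\langle v_0,u\rangle-m(t)]$ onto $[G]$. The former set is
$$\{x:\langle v_0,x\rangle\ge1+e^{-T}\|x\|^2\}\quad\text{or}\quad\{x:\langle v_0,x\rangle\ge\|x\|^2+e^{-T}\},$$
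for $\sigma=+1$ or $\sigma=-1$, respectively. Both are round balls of positive radius.

It remains to apply Lemma 10 to $H_s=(1-s)Q_S+sG$. The regularity bounds hold, so we only need $\nu(H_s)\ge c$. Lemma 11 gives this for $s\le s_0$, where $s_0>0$ is a small absolute constant. Let $s\ge s_0$.

*Case 1: $t\notin[-1,T+1]$.* Here $Q_S=-1$ and $G\le1-e$, so $H_s\le-1$.

*Case 2: $t\in[-1,1]\cup[T-1,T+1]$.* On the first interval, $\gamma$ is constant, $\partial_tQ_S\ge0$, and $\partial_tG=e^{-t}-e^{t-T}\ge1/3$. Hence $\partial_tH_s\ge s_0/3$. On the second interval all these signs are reversed.

*Case 3: $t\in[1,T-1]$.* Here $0<m\le1/2$. Put $p=\langle\gamma,u\rangle$ and $E=\nabla^\circ H_s$. Then
$$E=(1-s)\nabla_uQ_S+s\gamma-\mu u,\qquad\mu=2(1-s)Q_S+sp=2H_s-sp+2sm.\tag{4}$$

Write $\gamma=\sum_j\gamma_jv_j$. The coefficients are nonnegative, and at most two are positive. If $\gamma_j>0$, the hypotheses imply that $a_{v_j}(t)=1$ and that every other weight in block $j$ is zero. Thus $P_j(z)=-\|z\|^2+q_{v_j}(z)$.

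For such a $j$, let $z$ be the component of $u$ in $X_j$, and let $z^\perp$ be the part of $z$ orthogonal to $v_j$. Since $\beta'\ge0$, the gradient $\nabla P_j(z)$ is a nonnegative multiple of $v_j$ plus a multiple of $z$. By (4), the component of $E$ in $X_j$ is therefore $\lambda v_j$ plus a multiple of $z$, with $\lambda\ge s\gamma_j$. For $z\neq0$, its part orthogonal to $z$ has norm $\lambda\|z^\perp\|/\|z\|$. As $\|z\|\le1$, we get
$$s\gamma_j\|z^\perp\|\le\|E\|,$$
which also holds when $z=0$.

On the axis, $P_j(yv_j)=y|y|$ is increasing. Since $\nabla P_j$ is $C$-Lipschitz, it follows that $\langle\nabla P_j(z),v_j\rangle\ge-C\|z^\perp\|$. Summing over the at most two relevant blocks gives
$$\langle\nabla_uQ_S,\gamma\rangle\ge-C\|E\|/s.$$
Now take the inner product of (4) with $\gamma$:
$$\|E\|\ge-\frac{C\|E\|}{s}+s(1+p^2-2mp)-2|H_s|\ge-\frac{C\|E\|}{s_0}+\frac{3s_0}4-2|H_s|.$$
Hence $\nu(H_s)\ge c$ in this case too. ∎

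### A.3 Completing the Proof

Fix $\theta$. In each $V_j$, choose a direction $v_j$ with $\tau_{v_j}=10j$ and call it the *leader*. One exists because $\min_ih_{j,i}=0$ for $j<k$. We straighten $\mathcal K(S_\theta,R_8)$ in three steps.

**Step 1: clear a gap, with distortion $C$.** For each $j<k$, move every non-leader time in $[10j,10j+4)$ to $10j+4$. Call the new schedule $S'$. Lemmas 10 and 11 give a map $\Psi$ taking $\mathcal K(S_\theta,R_0)$ onto $\mathcal K(S',R_0)$.

The weights change only in the disjoint shells $10j<t<10j+5$. The flow is stationary outside them, so $\Psi$ preserves each shell and is the identity elsewhere. The radial map $\Pi:R_0(t)u\mapsto R_8(t)u$ is a dilation on each shell. Hence $\Pi\Psi\Pi^{-1}$ and its inverse are $C$-Lipschitz on each shell. They are so globally, as one sees by cutting a segment at the bounding spheres. This map takes $\mathcal K(S_\theta,R_8)$ onto $\mathcal K(S',R_8)$.

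**Step 2: move the stretch into the gap, with distortion $e^{L+2}$.** Let $\omega=R_2\circ R_8^{-1}$. The map $x\mapsto\omega(\|x\|)x/\|x\|$ takes $\mathcal K(S',R_8)$ onto $\mathcal K(S',R_2)$.

Put $\kappa=|e^{\sigma(L+1)}-1|$. The slope $\omega'=R_2'/R_8'$ equals $1$ except at the following times, where $0<y<1$ and $j<k$:

| Time $t$ | $10j+2+y$ | in $(10j+3,10j+8)$ | $10j+8+y$ |
|---|---|---|---|
| Slope | $\kappa e^{-\sigma y}$ | $e^{\sigma L}$ | $e^{\sigma(L+y)}/\kappa$ |

All slopes lie in $[e^{-1},e^{L+1}]$ if $\sigma=+1$, and in $[e^{-L-1},e]$ if $\sigma=-1$. Since $\omega(0+)=0$, the ratios $\omega(r)/r$ lie in the same interval. The singular values of the radial map are $\omega'(r)$ and $\omega(r)/r$, so its distortion is at most $e^{L+2}$.

**Step 3: straighten, with distortion $C$.** In $S'$, none of the switching intervals $[\tau_v,\tau_v+1]$ and $[T-1,T]$ meets an interval $[10j+2,10j+3]$ with $j<k$. So the increasing map $\varphi=R_0^{-1}\circ R_2$ is a translation on every switching interval. Consequently
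$$\mathcal K(S',R_2)=\mathcal K(S'',R_0),$$
where $S''$ is obtained by applying $\varphi$ to all times of $S'$, including the end time.

In $S''$, the leaders have times $t_j=j(10+L)$, and the end time is $t_k+10$. The other directions of $V_j$ have times between $\varphi(10j+4)=t_{j+1}-6$ and $t_k$. Increase all non-leader times by $8$. By Lemmas 10 and 11, this costs distortion $C$. The resulting schedule satisfies Lemma 12.

Composing the three steps gives distortion at most $C_0e^L$.

**Dependence on $\theta$.** The times of $S_\theta$ and $S_{\theta'}$ differ by at most $20k\|\theta-\theta'\|_\infty$. For nearby inputs, apply Lemmas 10 and 11 and conjugate by $\Pi$. This gives a homeomorphism of $\mathbb R^n$ that matches the two sets, and hence their boundaries. It changes $(u,t)$ by at most $Ck\|\theta-\theta'\|_\infty$. On $[0,T]$, both $R_8$ and $|R_8'|$ are at most $\max_{[0,T]}R_8$. The Lipschitz bound follows for nearby inputs, and then for all inputs by subdivision.

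**Interior ball.** For $t\in[1,2]$, we have $R_8(t)=e^{\sigma t}$ and $Q_{S_\theta}(u,t)\ge q_{v_0}(u)-1$. Since $q_{v_0}(v_0)=2$, this is nonnegative for all unit $u$ within an absolute distance of $v_0$. So the set contains $e^\sigma v_0$ and a ball of absolute radius $r_0$. ∎

## Appendix B. Proof for Proposition 4

For $j<k$ and $0\le i\le N$, put
$$W_{j,i}(\theta)=\sum_{b=1}^Nq_{v_{j,i}}(F_b(\theta)),\qquad W^M_{j,i}=\min\{1,MW_{j,i}\}\quad(M\in\mathbb N).$$
Each branch contributes to at most one of the $N+1$ directions in block $j$. Hence $\min_iW^M_{j,i}(\theta)=0$ for all $j$ and $\theta$.

Define a continuous map $\Theta\to\Theta$ whose $(j,i)$ coordinate is $W^M_{j,i}-W^M_{j,0}$ and whose unused coordinates are zero. By Brouwer's theorem it has a fixed point $\theta^M$. At that point,
$$h_{j,i}(\theta^M)=W^M_{j,i}(\theta^M)\qquad(0\le i\le N).$$

Let $\theta^*$ be a subsequential limit as $M\to\infty$. If $W_{j,i}(\theta^*)>0$, the right side eventually equals $1$ along the subsequence. Thus $h_{j,i}(\theta^*)=1$, that is, $\tau_{v_{j,i}}=10k$.

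Now let $x=R_8(t)u$ differ from some $F_b(\theta^*)$ by a vector in $X_k$. Every direction $v$ with $q_v(u)>0$ then has $\tau_v=10k$; for $v_k$ this holds by definition. If $t\le10k$, we get $Q_{S_{\theta^*}}(u,t)=-1$, so $x$ is infeasible. Feasibility therefore forces $t>10k$. The claim follows because $R_8(10k)=e^{\sigma k(10+L)}$. ∎

## Appendix C. Technical Lemmas for the Upper Bounds

We first record that
$$|\Delta(x,\mathcal K)-\Delta(x,\mathcal K')|\le2\rho(\mathcal K,\mathcal K').\tag{5}$$
Indeed, let $\zeta=\rho(\mathcal K,\mathcal K')$ and suppose $\Delta(x,\mathcal K)>2\zeta$. The open ball about $x$ of radius $\Delta(x,\mathcal K)-\zeta$ meets $\mathcal K'$ and misses $\partial\mathcal K'$, so it lies in $\mathcal K'$. Thus $\Delta(x,\mathcal K')\ge\Delta(x,\mathcal K)-2\zeta$, an inequality that is trivial when $\Delta(x,\mathcal K)\le2\zeta$. Exchanging the sets gives (5).

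Fix a $D$-family. Call a triangulation of $\Theta$ *$\zeta$-fine* if $\rho(\mathcal K_\theta,\mathcal K_{\theta'})\le\zeta$ whenever $\theta$ and $\theta'$ share a simplex. If a continuous predictor $F$ is given, we also require $\|F(\theta)-F(\theta')\|\le\zeta$.

**Lemma 13.** *Let $Z$ be a subcomplex of dimension at most $k$ in a $\zeta$-fine triangulation. Suppose $G$ is given on its vertices with $\Delta(G(\theta),\mathcal K_\theta)\ge\delta_0$, where $\delta_0D^{-k}>4k\zeta$. Then $G$ extends continuously to $Z$ with*
$$\Delta(G(\theta),\mathcal K_\theta)\ge\delta_0D^{-k}-4k\zeta.$$
*The extension uses only the sets at the vertices. If $\|G-F\|\le\epsilon$ at the vertices, then $\|G-F\|\le(2D+1)^k(\epsilon+k\zeta)$ on $Z$.*

**Proof.** Suppose $G$ is defined on the $(j-1)$-skeleton, with depth at least $\delta_{j-1}$ and distance at most $\epsilon_{j-1}$ from $F$. Let $\Sigma$ be a $j$-simplex. Choose a vertex $\vartheta$ of $\Sigma$ and a map $\psi=\psi_\vartheta$ as in Definition 1. Let $\kappa_1$ and $\kappa_2\le D\kappa_1$ be its lower and upper Lipschitz constants.

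By (5), $G(\partial\Sigma)$ has depth at least $\delta_{j-1}-2\zeta$ in $\mathcal K_\vartheta$. So $\psi^{-1}G(\partial\Sigma)$ lies in the centered ball of radius $1-(\delta_{j-1}-2\zeta)/\kappa_2$. Extend $\psi^{-1}G$ over $\Sigma$ by coning linearly to one of its boundary values, and apply $\psi$. The result has depth at least $(\delta_{j-1}-2\zeta)/D$ in $\mathcal K_\vartheta$. Using (5) again, we may take $\delta_j=\delta_{j-1}/D-4\zeta$.

For any $\theta\in\Sigma$, the set $G(\partial\Sigma)$ lies within $\epsilon_{j-1}+\zeta$ of $F(\theta)$. The extension stays within $D\operatorname{diam}G(\partial\Sigma)$ of the chosen boundary value. So we may take $\epsilon_j=(2D+1)(\epsilon_{j-1}+\zeta)$.

Induction on $j$ gives both bounds. The hypothesis on $\zeta$ keeps all depths positive. ∎

**Lemma 14.** *Let $k=\lfloor d/N\rfloor$, and take the barycentric subdivision of any triangulation of $\Theta$. There are closed sets $\Theta_1,\dots,\Theta_N$ covering $\Theta$, subcomplexes $Z_b$ of dimension at most $k$, and continuous maps $\pi_b:\Theta_b\to Z_b$ such that $\theta$ and $\pi_b(\theta)$ always share a simplex.*

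**Proof.** Color each vertex by the dimension of the face whose barycenter it is. The vertices of any simplex have distinct colors. Since $N(k+1)\ge d+1$, the colors can be split into $N$ groups of size at most $k+1$.

Let $Z_b$ be spanned by the vertices in group $b$. Let $\Theta_b$ consist of the points whose barycentric coordinates in group $b$ sum to at least $1/N$. Define $\pi_b$ by discarding the other coordinates and renormalizing. ∎

## Appendix D. Proofs for Secs. 5.1 and 5.2

**Proof for Theorems 5(a) and 7(a).** For Theorem 5(a), fix $\epsilon>\epsilon_{\rm pre}$ and consider
$$\theta\mapsto\max_{\|y\|\le\epsilon}\Delta(F(\theta)+y,\mathcal K_\theta).$$
This function is continuous by (5). It is positive because $\mathcal K_\theta$ is the closure of its interior. Let $\delta_0>0$ be its minimum. For Theorem 7(a), take $\delta_0=r$ and omit $F$.

Choose $\zeta>0$ with $(4k+2)\zeta<\delta_0D^{-k}$, and apply Lemma 14 to a $\zeta$-fine triangulation. At each vertex choose a point of depth at least $\delta_0$, within $\epsilon$ of $F$ if $F$ is given. Lemma 13 extends these choices to maps $G_b$ on $Z_b$. Put $F_b=G_b\circ\pi_b$ on $\Theta_b$, and extend it to $\Theta$ by Tietze's theorem. On $\Theta_b$,
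$$\Delta(F_b(\theta),\mathcal K_\theta)\ge\delta_0D^{-k}-(4k+2)\zeta>0,\qquad\|F_b-F\|\le(2D+1)^k(\epsilon+k\zeta)+\zeta.$$
Both claims follow on taking $\epsilon-\epsilon_{\rm pre}$ small and then $\zeta$ small. ∎

**Proof for Theorem 5(b).** Take (2) with $\sigma=+1$ and $L=\log(D/C_0)$. All feasible points have norm greater than $1$, and each set contains a point of norm $e$. So $1\le\epsilon_{\rm pre}\le e$, and every minimizer has norm at most $e$.

Put $R_*=e^{k(10+L)}$. At the input $\theta^*$ of Proposition 4, every feasible branch has norm greater than $R_*$. The loss is therefore at least
$$R_*-e\ge R_*/2\ge e\cdot e^{kL}\ge(D/C_0)^k\epsilon_{\rm pre}.$$
All the sets lie in the ball of radius $R_8(T)=e^{10}R_*$, which gives the diameter bound. ∎

**Proof for Theorem 7(b).** Take $\sigma=-1$ and the same $L$. Then $\max_{[0,T]}R_8=1$, so Proposition 3 gives the stated regularity. At $\theta^*$, every feasible branch has norm less than $e^{-k(10+L)}\le\delta$. The origin is infeasible, so every branch has depth less than $\delta$ there. ∎

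**Proof for Corollary 8.** Extend the centers $\Phi^b_\theta(0)$ continuously to $\Theta$. Take $\theta^*$ as in the preceding proof, choose $b$ with $\theta^*\in\Theta_b$, and write $\Phi=\Phi^b_{\theta^*}$.

The point $\Phi(0)$ lies within $\delta$ of $\partial\mathcal K_{\theta^*}$, hence within $\delta+\epsilon_{\rm inn}$ of $\Phi(\partial\mathcal B)$. Both $\Phi(0)$ and $\Phi(\partial\mathcal B)$ lie in $\mathcal Y_{\theta^*}$. So the upper Lipschitz constant of $\Phi^{-1}$ on that set is at least $1/(\delta+\epsilon_{\rm inn})$.

If $\epsilon_{\rm inn}<r_0$, then $\Phi(\partial\mathcal B)$ has diameter at least $2(r_0-\epsilon_{\rm inn})$. So the lower Lipschitz constant is at most $1/(r_0-\epsilon_{\rm inn})$. This proves (3), which is trivial when $\epsilon_{\rm inn}\ge r_0$.

Finally, distortion is at least $1$. Its product with $\delta+2\epsilon_{\rm inn}$ is therefore at least $(r_0-\epsilon_{\rm inn})+\epsilon_{\rm inn}=r_0$. ∎

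**Proof for Proposition 6.** Rescale the domain of $\psi_\theta$ so that its difference quotients lie in $[1,D]$. Let $y=\psi_\theta(z)$ be a finitely supported random point of $\mathcal K_\theta$. Writing $\operatorname{Var}y=\mathbb E\|y-\mathbb Ey\|^2$, we have
$$\|\psi_\theta(\mathbb Ez)-\mathbb Ey\|^2+\operatorname{Var}y=\mathbb E\|\psi_\theta(\mathbb Ez)-y\|^2\le D^2\operatorname{Var}z\le D^2\operatorname{Var}y.$$
Put $\alpha=\sqrt{D^2-1}<1$. It follows that a convex combination of feasible points lying in a ball of radius $r$ is within $\alpha r$ of $\mathcal K_\theta$.

We now use the iteration of Michael (1959). Fix $\alpha'\in(\alpha,1)$, and let $G$ be continuous with $\operatorname{dist}(G(\theta),\mathcal K_\theta)<r$ for all $\theta$. The open sets
$$U_y=\{\theta:\ \|G(\theta)-y\|<r,\ \operatorname{dist}(y,\mathcal K_\theta)<\zeta\}$$
cover $\Theta$. Average the points $y$ using a subordinate partition of unity. The resulting map $G'$ satisfies $\|G'-G\|<r$ and, for small $\zeta$,
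$$\operatorname{dist}(G'(\theta),\mathcal K_\theta)\le\zeta+\alpha(r+\zeta)<\alpha'r.$$
Start from $F$ and any $r>\epsilon_{\rm pre}$, and iterate. The uniform limit is feasible and lies within $r/(1-\alpha')$ of $F$. Take $r$ close to $\epsilon_{\rm pre}$ and $\alpha'$ close to $\alpha$. ∎

## Appendix E. Proof for Theorem 9

**Upper bound.** Query a regular grid of spacing at most $r_0/(5C_1d^2D^d)$, using at most $(Cd^2D^d)^d$ points. Triangulate its cubes without adding vertices. At each vertex, choose the center of an inscribed ball of radius $r_0$. The triangulation is $\zeta$-fine for $\zeta=r_0/(5dD^d)$. Lemma 13 with $k=d$ gives a continuous feasible predictor built from the queried sets alone.

**Lower bound.** Take $k=\lfloor d/2\rfloor$, $N=1$, $\sigma=-1$ and $L=\log(D/C_0)$. Put $\delta_*=e^{-k(10+L)}$. Write $\theta=(\vartheta,y)\in[-1,1]^k\times[-1,1]^{d-k}$. The family (2) depends only on $\vartheta$. We denote it by $\mathcal K_\vartheta$ and call it the base family.

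The cube $[-1,1]^{d-k}$ contains
$$J=\lfloor1/(3\delta_*)\rfloor^{d-k}\ge4(D/C_0)^{k(d-k)}$$
disjoint open cubes of half-width $3\delta_*$. For one such cube, with center $y_0$, define the perturbed family
$$\mathcal K'_{\vartheta,y}=\mathcal K_\vartheta+\max\{0,\ 3\delta_*-\|y-y_0\|_\infty\}\,v_k.$$
Its sets lie in $2\mathcal B$, and its Lipschitz constant is at most $C_1k+1\le C_1d$. So it belongs to the class. It agrees with the base family whenever $y$ is outside the chosen cube.

No continuous $F$ is feasible for both families. To see this, apply Proposition 4 to the map $(\vartheta,y)\mapsto F(\vartheta,y_0)$, obtaining an input with first component $\vartheta^*$. Let $x=F(\vartheta^*,y_0)$. Feasibility for both families would put both $x$ and $x-3\delta_*v_k$ in $\mathcal K_{\vartheta^*}$. Both points would then have norm less than $\delta_*$, although they are $3\delta_*$ apart.

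Suppose a learner makes at most $J/4$ queries. When it runs on the base family, some cube contains the $y$-coordinate of none of its queries with probability at least $3/4$. Run the learner with the same randomness on the corresponding perturbed family. On that event the two runs have the same output, so at least one fails. The two failure probabilities thus sum to at least $3/4$, and they cannot both be at most $1/3$.

Hence $M^*>J/4$. Since $k(d-k)=\lfloor d^2/4\rfloor$, the lower bound follows. ∎
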